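# A Simple Proof of the Regret Bound for Online Pricing with Multi-Armed Bandit Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an online seller who must choose among $K$ prices without knowing demand. Misra, Schwartz and Abernethy show that a price-scaled upper confidence bound policy forgoes at most $8\sum_{i\ge2}p_i\log T/\Delta_i+O(1)$ in expected profit over $T$ rounds, where $\Delta_i$ is the profit gap of price $p_i$. We give a proof that needs no tail bound for the inferior prices and no threshold on how often they are played. Each inferior price gets an account whose expected balance is the regret it causes, and the inequality $2xy\le x^2+y^2$ caps that balance. Hoeffding's inequality is used once, for the best price. The proof covers both the fixed-horizon and the anytime index, and gives the stronger bound $2\sum_{i\ge2}p_i^2\log T/\Delta_i+2K$.

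## 1 Introduction

### 1.1 Overview

Consider a manager who posts a price, records the profit, and then chooses again. An upper confidence bound (UCB) policy gives each price an index, its average profit plus a bonus for uncertainty, and posts the price with the largest index. Misra et al. [2017] scale the bonus by the price and call their policy UCB-PI. Their main theorem says that the expected profit lost to experimentation, the *regret*, grows only logarithmically with time.

The familiar proofs of such theorems guard against two accidents: the best price may look too bad, or an inferior price may look too good. They bound the probability of each. They then compute how many trials an inferior price can receive when neither occurs.

In this paper, we show that the second accident needs no analysis. An inferior price looks good only when it has in fact earned a lot. If the books are kept in terms of realized profit, the luck that prolongs an experiment also pays for it.

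### 1.2 Contributions

We prove Theorem 3 of Misra et al. [2017] from two short lemmas, given in Appendix A1. The first is bookkeeping and holds for every policy. The second is the usual application of Hoeffding's inequality to the best price. The constant 8 improves to 2, the factor $p_i$ improves to $p_i^2$, and the remainder is explicit.

The theorem of Misra et al. concerns the policy with all prices kept active. Our argument also allows prices to be switched off, at a cost of at most 2 for each round in which the best price is off.

### 1.3 Related Literature

#### 1.3.1 Literature on Pricing

The bandit view of pricing goes back to Rothschild [1974], and Kleinberg and Leighton [2003] apply UCB to a grid of posted prices. Misra et al. [2017] add the price-scaled bonus and a partial identification step that switches off dominated prices. The model and the policy below are theirs.

#### 1.3.2 Literature on Multi-Armed Bandits

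One stream of work seeks short proofs. Auer et al. [2002] introduced the finite-time analysis of UCB1. The simplest versions we know are the three-case argument of Bubeck and Cesa-Bianchi [2012, Theorem 2.1] and the "clean event" argument of Slivkins [2019, Chapter 1]. Krishnamurthy [2025] gives a recent abstract form of the latter. All of these apply concentration to every arm. Our Lemma 2 is their estimate for the best arm.

A second stream seeks sharp constants, and we borrow three ideas from it.

- Garivier and Cappé [2011] compare an inferior arm's index directly with the best mean.
- Garivier et al. [2022], within a much longer analysis of a Kullback–Leibler index, control the plays of an inferior arm through the first passage time of a random walk with positive drift.
- Ren and Zhang [2024] replace a square-root boundary by a tangent line and apply Wald's identity. They do so in a lemma on Brownian motion that serves their estimate for the best arm. They obtain a sharp leading constant with a bounded remainder for Gaussian rewards and a fixed horizon.

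Behind the last two is the bound on the expected length of a sequential probability ratio test [Wald, 1947, Lorden, 1970]. Indeed, our account is a multiple of the Gaussian log-likelihood ratio between the means of an inferior arm and the best arm. It is also related to the self-bounding technique of Zimmert and Seldin [2021].

These devices are therefore not new. Our contribution is to reduce them to one bookkeeping inequality that replaces the whole analysis of the inferior arms. We have not seen this proof elsewhere.

## 2 Multi-Period Pricing as a Bandit Problem

### 2.1 Model setup and assumptions

There are $K$ prices, or *arms*, $p_1,\dots,p_K\in(0,1]$. In round $t$ the seller uses past data to choose an arm $\mathcal A^t$. Each play of arm $i$ returns a fresh draw, independent of the past, from a distribution $Q_i$ on $[0,p_i]$ with mean $\mu_i$. The past data may include side information, such as the segments of earlier consumers.

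Arm 1 is the unique best arm, and $\Delta_i=\mu_1-\mu_i$. We take the horizon to be $T\ge2$, since a single round costs at most 1.

### 2.2 Regret

A policy is evaluated by
$$
\mathbb E[\mathrm{Regret}_T]=\mathbb E\Big[\sum_{t=1}^T\Delta_{\mathcal A^t}\Big].
$$
We write $N_i^t$ for the number of plays of arm $i$ before round $t$, and $\hat\mu_i^t$ for their average reward.

## 3 Upper confidence bound with a price-scaled bonus (UCB-PI)

The index of an arm that has been tried is
$$
U_i^t=\hat\mu_i^t+p_i\sqrt{L_t/N_i^t}. \tag{1}
$$
An untried arm may have any index in $[p_i,\infty]$. The value $\infty$ forces one initial trial of each arm. The value $p_i$ is the convention in the appendix of Misra et al. [2017], reading an empty average as 0.

Misra et al. use two schedules, and we treat them together.

- **Fixed horizon:** $L_t=\log(2T)$. This is the policy of their Theorem 3, whose bonus is $p_i\sqrt{\log(2/\nu)/(2N_i^t)}$ with $\nu=T^{-2}/2$.
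- **Anytime:** $L_t=2\log t$. This is the bonus in their Equation 1.

In both cases $L_t\le L_T\le2\log T$ for $t\le T$.

In each round, a rule based on past data may switch off some arms. An active arm scores $U_i^t$, and an arm that is off scores 0. The policy plays an arm with the highest score, breaking ties arbitrarily.

### 3.1 Theoretical performance

With all arms active, as in the theorem of Misra et al., we prove in Appendix A1 that
$$
\mathbb E[\mathrm{Regret}_T]\le 2\sum_{i=2}^K\frac{p_i^2\log T}{\Delta_i}+2K. \tag{2}
$$
Since $p_i\le1$, this implies their bound $8\sum_{i\ge2}p_i\log T/\Delta_i+O(1)$. Under their convention for untried arms, the $O(1)$ in that bound can even be taken to be 1, independently of $K$ (Corollary 4).

The idea is as follows. After $n$ plays, arm $i$ has fallen short of the benchmark by $n(\mu_1-\hat\mu_i^t)$. Twice this shortfall, minus $n\Delta_i$, has the same expectation as the regret from the arm. While the index is at least $\mu_1$, the shortfall is at most of order $\sqrt n$. A square root minus a linear term is bounded above, so there is no need to know $n$.

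### 3.2 Switching off dominated prices

Let $Z$ be the number of rounds up to $T$ in which arm 1 is off. For any switching rule, Theorem 3 gives (2) with the extra term $2\mathbb E[Z]$.

Partial identification supplies profit bounds $LB_i$ and $UB_i$, and switches off arm $i$ when $UB_i\le LB_l$ for another arm $l$. If the bounds contain the true means, then $UB_1\ge\mu_1>\mu_l\ge LB_l$ for all $l\ne1$. Hence $Z=0$ and (2) holds unchanged. Here we follow the verbal description of Misra et al. Their displayed rule also admits $l=i$, which would switch off a best price whose profit is known exactly.

Misra et al. remark after their theorem that switching off can only help. With *estimated* bounds, this remark needs a hypothesis such as control of $\mathbb E[Z]$. Appendix A2 gives an instance in which their estimated bounds lead to regret of order at least $T^{2/3}$.

## 4 Comparison to alternative proofs

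The table lists what each argument needs for the index (1), and what it delivers.

| Argument | Tail bounds for | Threshold on plays | Remaining steps | Leading term for arm $i$ |
|---|---|---|---|---|
| Misra et al. | all arms | yes | potential function, sum of bonuses | $8p_i\log T/\Delta_i$ |
| Three cases | all arms | yes | case analysis, split at the threshold | $4p_i^2L_T/\Delta_i$ |
| Clean event | all arms | yes | last play, split on the event | $4p_i^2L_T/\Delta_i$ |
| This paper | one tail of arm 1 | no | last play, $2xy\le x^2+y^2$ | $p_i^2L_T/\Delta_i$ |

The clean event proof is the closest in length. Relative to it, we remove the probabilistic analysis of $K-1$ of the $K$ arms, the union bound over arms, and the step of solving for a play count. That proof also has to be modified for the anytime schedule, because the chance that some early confidence interval fails need not vanish as $T$ grows. Ours applies to both schedules as written.

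## 5 Conclusion and Future Research

The logarithmic guarantee for UCB-PI requires one tail estimate: the index of the best price is rarely below its mean. Everything about the other prices follows from bookkeeping.

We do not treat the tuned index of Misra et al., for which they state no theorem. A natural next step is to design partial identification bounds with $\mathbb E[Z]=O(1)$, to which Theorem 3 would apply directly.

## References

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1), 2012. arXiv:1204.5721.

A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *Conference on Learning Theory*, 2011. arXiv:1102.2490.

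A. Garivier, H. Hadiji, P. Ménard, and G. Stoltz. KL-UCB-switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *Journal of Machine Learning Research*, 23, 2022. arXiv:1805.05071.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *IEEE Symposium on Foundations of Computer Science*, 2003.

V. Krishnamurthy. Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem. arXiv:2512.18409, 2025.

G. Lorden. On excess over the boundary. *Annals of Mathematical Statistics*, 41(2):520–527, 1970.

K. Misra, E. M. Schwartz, and J. Abernethy. Dynamic online pricing with incomplete information using multi-armed bandit experiments. Working paper, June 2017. All our statements about this paper refer to that version.

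H. Ren and C.-H. Zhang. On Lai's upper confidence bound in multi-armed bandits. arXiv:2410.02279, 2024.

M. Rothschild. A two-armed bandit theory of market pricing. *Journal of Economic Theory*, 9(2):185–202, 1974.

A. Slivkins. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning*, 12, 2019. arXiv:1904.07272.

A. Wald. *Sequential Analysis*. Wiley, New York, 1947.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22, 2021.

## Appendix A1: Proof of the regret bound

### Preliminaries

We use one outside inequality, due to Hoeffding [1963]. If $\bar X_n$ is the average of $n$ i.i.d. variables in $[0,p]$ with mean $\mu$, then for $\epsilon\ge0$,
$$
\Pr(\bar X_n+p\epsilon<\mu)\le e^{-2n\epsilon^2}.
$$

Call a play *justified* if the arm played has index at least $\mu_1$ in that round. Let $B$ be the number of unjustified plays in rounds $1,\dots,T$.

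### Bounds for the algorithm

**Lemma 1.** *For every policy,*
$$
\mathbb E[\mathrm{Regret}_T]\le\sum_{i=2}^K\Big(\frac{p_i^2L_T}{\Delta_i}+2\Big)+2\,\mathbb E[B].
$$

*Proof.* Whenever an arm $i\ge2$ is played and returns $R$, charge $\mu_1+\mu_i-2R$ to its account. Each charge is at most 2. Given the past and the choice of arm, its mean is $\Delta_i$. So the expected regret equals the expected sum of the final balances.

Just before a justified play of arm $i$ in round $t$, let $n=N_i^t$. If $n=0$, the balance is 0. Otherwise, $U_i^t\ge\mu_1$ and $2xy\le x^2+y^2$ show that the balance is
$$
2n(\mu_1-\hat\mu_i^t)-n\Delta_i\;\le\;2p_i\sqrt{nL_T}-n\Delta_i\;\le\;\frac{p_i^2L_T}{\Delta_i}.
$$
Apply this to the arm's last justified play. That play adds at most 2, and so does each later play, all of which are unjustified. If the arm has no justified play, all its charges come from unjustified plays. Sum over the arms and take expectations. □

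**Lemma 2.** *For every policy and either schedule, $\sum_{t=1}^T\Pr(U_1^t<\mu_1)\le\frac12$.*

*Proof.* Draw the successive rewards of arm 1 in advance, and let $\bar X_n$ be the average of the first $n$. While arm 1 is untried, $U_1^t\ge p_1\ge\mu_1$. A union bound over the other values of $N_1^t$ gives
$$
\Pr(U_1^t<\mu_1)\le\sum_{n=1}^{t-1}\Pr\Big(\bar X_n+p_1\sqrt{L_t/n}<\mu_1\Big)\le(t-1)e^{-2L_t}.
$$
The sum over $t\le T$ is at most $T^2/(2T)^2=\frac14$ for $L_t=\log(2T)$, and at most $\sum_{t\ge2}t^{-3}\le\frac12$ for $L_t=2\log t$. □

**Theorem 3.** *Under either schedule, the policy of Section 3 satisfies*
$$
\mathbb E[\mathrm{Regret}_T]\le\sum_{i=2}^K\frac{p_i^2L_T}{\Delta_i}+2K+2\,\mathbb E[Z].
$$
*In particular, if the best arm is never switched off,*
$$
\mathbb E[\mathrm{Regret}_T]\;\le\;2\sum_{i=2}^K\frac{p_i^2\log T}{\Delta_i}+2K\;\le\;8\sum_{i=2}^K\frac{p_i\log T}{\Delta_i}+2K.
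$$

*Proof.* If arm 1 is active and $U_1^t\ge\mu_1$, the arm played has score at least $\mu_1$, so the play is justified. By Lemma 2, $\mathbb E[B]\le\frac12+\mathbb E[Z]$. Now apply Lemma 1. The second display uses $L_T\le2\log T$ and $p_i\le1$. □

This proves the theorem of Misra et al. The next statement covers the strictest reading of their $O(1)$, as an absolute constant.

**Corollary 4.** *If each untried arm $i$ has index $p_i$ and the best arm is never switched off, then*
$$
\mathbb E[\mathrm{Regret}_T]\le8\sum_{i=2}^K\frac{p_i\log T}{\Delta_i}+1.
$$

*Proof.* Put $L=2\log T\ge1$. At a justified play of arm $i$ we have $\mu_1\le U_i^t\le p_i(1+\sqrt L)$, so the charge is at most $p_i(2+\sqrt L)\le3p_iL$. In the proof of Lemma 1, use this bound in place of 2 for the last justified play. The term for arm $i$ is then at most $p_i^2L/\Delta_i+3p_iL\le4p_iL/\Delta_i$, and $2\mathbb E[B]\le1$. □

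## Appendix A2: Estimated bounds can switch off the best price

This appendix is not used in the proof above. It shows that the term $\mathbb E[Z]$ cannot simply be dropped.

Take one segment, one consumer per round, and the anytime schedule, and try each price once at the start. With one segment, the estimates in Sections 2.3 and 2.4 of Misra et al. [2017] reduce to
$$
LB(p)=p\,\mathbf 1(p\le p^{\min}),\qquad UB(p)=p\,\mathbf 1(p\le p^{\max}).
$$
Here $p^{\min}$ is the highest price with observed demand 1, and $p^{\max}$ is the lowest price with observed demand 0. When no such price exists, we set them to 0 and 1, respectively.

**Proposition 5.** *Let the prices be $a=0.001$, $b=0.002$ and $c=0.5$. Let valuations equal $0.0005$, $0.0015$ and $0.75$ with probabilities $0.25$, $0.74$ and $0.01$. With the estimated bounds above, $\mathbb E[\mathrm{Regret}_T]=\Omega(T^{2/3})$.*

*Proof.* The purchase probabilities at $a$, $b$ and $c$ are $0.75$, $0.01$ and $0.01$. So $c$ is best, and both gaps exceed $0.004$.

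Draw in advance the independent responses to successive offers at each price, and put $m=\lfloor32\log T\rfloor+1$. Let $E$ be the event that:

1. the first offer at $c$ is refused;
2. the first $m$ offers at $b$ are refused;
3. the first offer at $a$ is refused, and for every $n\ge2$ at least half of the first $n$ offers at $a$ are accepted.

A $\pm1$ random walk that steps up with probability $\frac34$ never falls below its starting point with probability $\frac23$. Condition 3 therefore has probability $\frac14\cdot\frac34\cdot\frac23=\frac18$. Since $32\log(1/0.99)<\frac13$,
$$
\Pr(E)=\tfrac18(0.99)^{m+1}\ge\tfrac19T^{-1/3}.
$$

We claim that on $E$, through round $T$, price $c$ is played only once and price $b$ at most $m$ times. Suppose this holds before round $t$, where $4\le t\le T$. Every price has been refused, so all lower bounds are 0. Price $b$ has never sold, so $a\le p^{\max}\le b$. Hence $a$ is active and $c$ is off, whether or not the switching rule admits $l=i$.

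The index of $a$ is at least $a/2$, by its bonus after one play and by condition 3 thereafter. If $b$ has been played $m$ times, its index is $2a\sqrt{2\log t/m}<a/2$. So round $t$ is neither a play of $c$ nor an $(m+1)$th play of $b$, and the claim follows by induction.

Thus $\mathbb E[\mathrm{Regret}_T]\ge0.004\,(T-3)\,T^{-1/3}/9$. □
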